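# Robust Location and Inventory Pre-Positioning on Planar Road Networks: Near-Optimal Plans for Arbitrary Uncertainty Budgets with a Small Capacity Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the min-max robust model of Ni, Shu, and Song, emergency inventory is pre-positioned against budgeted uncertainty in demands, usable inventories, and road capacities. Their exact reformulation grows exponentially with the budgets. We remove this dependence, at a small loss, on planar networks of two-way roads. For fixed $\varepsilon>0$ and integer data bounded by a polynomial in the number of nodes, we construct a mixed integer program of quasi-polynomial size whose only integer variables are the location decisions. Its value is a lower bound on the robust optimum OPT. Its plan has worst-case cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$, provided that each road may carry an extra $\varepsilon$ fraction of its nominal capacity. The three budgets, the total supply, and the facility capacities are respected exactly. If the facilities are given or have no fixed costs, the program is linear and the plan is found in quasi-polynomial time. We also give two sets of bounded-ratio conditions under which no reserve is needed. In contrast, affine decision rules can lose a factor linear in the number of nodes, even on an uncapacitated star.

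**Keywords:** disaster relief; inventory pre-positioning; two-stage robust optimization; planar networks; approximation scheme

## 1 Introduction

An earthquake raises the need for relief supplies, destroys part of the stock set aside to meet that need, and damages the roads on which the rest must travel. A pre-positioning plan has to anticipate all three effects. Scenario-based models do so through a list of disasters (see, e.g., Rawls and Turnquist, 2010), but such a list is hard to justify. Ni et al. (2018) therefore ask only for a range and a most likely value of each parameter. Three uncertainty budgets limit how many demands, inventories, and roads deviate at once.

Their solution method enumerates vertices of the uncertainty sets, so its size is polynomial for fixed budgets but exponential in general. On their capacitated network of 13 nodes, raising the budgets from one to two raises the average solution time from 1 second to 1,009 seconds. Column-and-constraint generation (Zeng and Zhao, 2013) avoids the enumeration, but it must find a worst scenario in every iteration. That task is NP-hard for general network recourse (Atamtürk and Zhang, 2007). This leaves open whether the model can be solved accurately for arbitrary budgets on the road networks for which it was designed.

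The known guarantees for large budgets concern simpler recourse problems, and their ratios are unbounded. El Housni and Goyal (2021) prove a ratio of $O(\log n/\log\log n)$ for affine rules when the recourse is a covering problem. El Housni et al. (2021) obtain $O(\log k/\log\log k)$ for metric facility location with soft capacities and $k$ realized clients. Chechik and Peleg (2010) obtain a ratio linear in the number of facility failures. None of these models has road capacities.

Planarity is known to help with cuts and with distances separately. For cuts, see Phillips (1993) and Zenklusen (2010) on maximum flow interdiction, and Fox et al. (2015) on bisection with approximate balance. For distances, Cohen-Addad et al. (2023) embed planar metrics into graphs of polylogarithmic treewidth with expected distortion $1+\varepsilon$. A relief network involves both at once, because each road has a capacity and a transportation cost.

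This paper makes the following contributions.

- For planar two-way networks with polynomially bounded integer data, we give a formulation of quasi-polynomial size for all values of the three budgets (Theorem 4). Its plan costs at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ when each link has a reserve of $\varepsilon$ times its nominal capacity. Polylogarithmically many helicopter links may be added. The location variables remain binary, as in Ni et al. (2018). We know of no earlier guarantee of this accuracy that combines road capacities, transportation costs, and unrestricted budgets.

- The proof constructs one family of dual solutions that is nearly optimal, in the same sense, for every plan and scenario, and that can be searched by dynamic programming. The main new step replaces an unknown dual solution near a separator by a computable one (Proposition 3).

- The reserve can be dropped if penalties are comparable to handling costs and roads keep a fixed share of their capacity (Corollary 5). It can also be dropped if there are no helicopter links and the penalties are within a constant factor of the smallest transportation cost. In the latter case roads may close completely and the size is polynomial (Theorem 6).

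Several ingredients come from earlier work. Describing a solution by a few values on a separator goes back to Arora (1998). Pilipczuk et al. (2018) recurse on guessed planar separators that carry little of an unknown optimum. Our use of a square-root bound on treewidth to find such separators follows Cohen-Addad et al. (2023), and our use of multiplicative weights is in the spirit of Räcke (2008). Theorem 6 adapts the shifting technique of Baker (1994).

Section 2 states the model, and Section 3 develops the formulation and its guarantees. Section 4 compares it with affine decision rules, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model Formulation

Let $\mathcal G(N,A)$ be a simple undirected graph with $n\ge2$ nodes. Its links consist of *roads*, which form a planar graph, and $H$ *helicopter links*, which may join any nodes.

Before the disaster, the planner opens facilities at fixed costs $F_i$ and stores $r_i$ units at node $i$ at unit cost $h_i$. A *plan* $(\mathbf y,\mathbf r)$ satisfies

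$$\sum_{i\in N}r_i=R,\qquad 0\le r_i\le M_iy_i,\qquad y_i\in\{0,1\}\quad\forall i\in N. \tag{1}$$

We assume that a plan exists.

After the disaster, the demands $d_i$, usable proportions $\rho_i$, and link capacities $u_e$ become known. Write $b_i=d_i-\rho_ir_i$. Link $e$ can be used in either direction at unit cost $c_e$. Unused inventory and unsatisfied demand at node $i$ cost $q_i^+$ and $q_i^-$ per unit. If $\mathrm{in}_i(\mathbf f)$ is the net inflow of a signed flow $\mathbf f$ at node $i$, the second stage cost is

$$\begin{aligned}\mathcal Q(\mathbf b,\mathbf u)=\min\ &\sum_{e\in A}c_e|f_e|+\sum_{i\in N}(q_i^+z_i^++q_i^-z_i^-)\\ \text{s.t. }&\mathrm{in}_i(\mathbf f)-z_i^++z_i^-=b_i,\quad z_i^+,z_i^-\ge0\quad\forall i\in N,\\&|f_e|\le u_e\quad\forall e\in A.\end{aligned}\tag{2}$$

Each uncertain parameter has a lower bound, a most likely (nominal) value, and an upper bound, marked by the superscripts $L$, $M$, and $U$. For an integer budget $\gamma_d$, the demand set $D$ is the convex hull of the vectors in which at most $\gamma_d$ entries are at a bound and the others are nominal (cf. Ni et al., 2018, Proposition 1). The sets $P$ and $U$ for $\boldsymbol\rho$ and $\mathbf u$ are defined in the same way with budgets $\gamma_\rho$ and $\gamma_u$. For $\varepsilon\ge0$, let

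$$W_\varepsilon(\mathbf r)=\max_{\mathbf d\in D,\,\boldsymbol\rho\in P,\,\mathbf u\in U}\mathcal Q(\mathbf b,\mathbf u+\varepsilon\mathbf u^M),\qquad C_\varepsilon(\mathbf y,\mathbf r)=\sum_{i\in N}(F_iy_i+h_ir_i)+W_\varepsilon(\mathbf r).$$

The min-max robust model minimizes $C_0$ subject to (1), and OPT denotes its value. The quantity $C_\varepsilon$ is the cost of a plan when every link has the reserve $\varepsilon u_e^M$.

The function $\mathcal Q$ is convex, and it is nonincreasing in $\mathbf u$. Hence the maximum in $W_\varepsilon$ is attained with every parameter nominal or at a bound, and with $u_e\in\{u_e^L,u_e^M\}$. We denote the finite set of such scenarios within the budgets by $\Xi$.

Throughout, $c_e$, $q_i^\pm$, $R$, and the three values of each demand and link capacity are integers in $[0,B]$, where $B\ge2$. The remaining data are nonnegative rationals, with $\rho_i^U\le1$. We assume $u_e^M\ge1$, since other links can be deleted. An uncapacitated link is given capacity $R+\sum_id_i^U$. Running times omit a factor polynomial in the input length. For a vector $a$ and a set $T$, we write $a(T)=\sum_{t\in T}a_t$.

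## 3 Analysis of the Model on Planar Networks

In this section, we pass to the dual of (2), construct a searchable family of dual solutions, and turn the search into linear constraints.

### 3.1 Node Prices

For a price vector $\alpha\in\mathbb R^N$, a link $e=\{i,j\}$, a number $\kappa\ge1$, and a set $A'\subseteq A$, define the *excess* and the *energy* by

$$x_e^\kappa(\alpha)=(|\alpha_i-\alpha_j|-\kappa c_e)^+,\qquad \mathcal E^\kappa(\alpha;A')=\sum_{e\in A'}u_e^Mx_e^\kappa(\alpha).$$

Let $\mathcal B=\{\alpha:-q_i^+\le\alpha_i\le q_i^-\ \forall i\}$. Linear programming duality gives

$$\mathcal Q(\mathbf b,\mathbf u)=\max_{\alpha\in\mathcal B}\Big\{\mathbf b^T\alpha-\sum_{e\in A}u_ex_e^1(\alpha)\Big\}.\tag{3}$$

Once the prices on a separator are fixed, its two sides interact only through the budgets. However, a planar separator may need order $\sqrt n$ nodes, which is too many for their prices to be enumerated. Coarse rounding is not safe either. It may create excess on a link of very large capacity, and it may upset the cancellation between large demands and large inventories in $\mathbf b^T\alpha$.

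Fix a rational $\varepsilon\in(0,1]$ and set

$$\lambda=H+\Big\lceil\log_2\frac{nB}{\varepsilon}\Big\rceil,\quad J=\lfloor\log_2n\rfloor+1,\quad\eta=\frac{\varepsilon}{2000J},\quad\tau=\frac{\eta}{64n^2B},\quad p=\Big\lceil\frac{K_0\lambda^4}{\eta}\Big\rceil,$$

where $K_0$ is a sufficiently large absolute constant.

### 3.2 Separators with Light Neighborhoods

For $X\subseteq N$, let $A(X)$ be the set of links with at least one end in $X$. A nonempty set $X$ is a *region* if it is connected by roads, no helicopter link touches it, and its outside neighbors are covered by at most $2p/\eta$ disjoint road paths that avoid $X$. A single node counts as a path.

A *separator* of $X$ is a union $S$ of at most $p$ disjoint road paths in $X$, called *segments*, such that each component of $X\setminus S$ has at most $|X|/2$ nodes. A segment is *long* if it contains a link. A *width* is a vector $w\in\mathbb R_+^N$ that vanishes outside $X$. Its *zone* is $\{i:w_i>0\}$, and $w_\Pi$ denotes its minimum on a segment $\Pi$.

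**Proposition 1** *Let $X$ be a region, let $\omega$ be a probability vector on $X$, and let $\ell_e\in[1/(8n^2B),\,8nB^2]$ for $e\in A(X)$. In time $n^{O(p)}$ one can find a separator and a width $w$ such that*

*(a) $|w_i-w_j|\le\ell_e$ for every $e=\{i,j\}\in A(X)$;*

*(b) $\ell(\Pi)\le w_\Pi$ for every long segment $\Pi$;*

*(c) the zone $Z$ satisfies $\omega(Z)\le\eta$.*

The proof is in Appendix A.1. The useful lengths and weights depend on the optimal prices, which are unknown. The next result, proved in Appendix A.2, gives a short list that serves all of them.

**Proposition 2** *Let $X$ be a region and $1/n\le E\le6nB^2+1$. In time $n^{O(p)}$ one can list $n^{O(1)}$ pairs of a separator and a width with the following properties.*

*(a) In every pair, $\mathcal E^1(w;A)\le E$, and $w_\Pi\ge\max\{c(\Pi),1/(8n^2B)\}$ for every long segment $\Pi$.*

*(b) Let $x\in\mathbb R_+^{A(X)}$ satisfy $\sum_eu_e^Mx_e\le E$, and let $\omega\in\mathbb R_+^X$. Then some pair has $x(\Pi)\le20p\,w_\Pi$ for every long segment $\Pi$, and its zone $Z$ has $\omega(Z)\le20\eta\,\omega(X)$.*

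### 3.3 Replacing the Prices on a Separator

Along a suitable separator, the total variation of the prices is only polylogarithmically larger than the width. A short sketch therefore describes them to within a small fraction of the width. We compute the prices of least energy that fit the sketch, and join them to the unknown prices inside the zone by taking a median. Appendix A.3 shows that this has the following effect.

**Proposition 3** *Let $X$ be a region and $1\le\kappa\le2$. In time $2^{O(\lambda p^2/\eta)}$ one can compute a list $\mathcal L(X,\kappa)$ of options $(S,g)$, where $S$ is a separator of $X$ and $g_i\in[-q_i^+,q_i^-]$ for $i\in S$, with the following property. For every $\alpha\in\mathcal B$ and $\nu\in\mathbb R_+^X$, there are an option $(S,g)$, a set $Z\subseteq X$, and a vector $\alpha'$ such that*

*(a) $\alpha'=g$ on $S$, $\alpha'=\alpha$ outside $S\cup Z$, and $|\alpha_i'-\alpha_i|\le\tau$ on $S\setminus Z$;*

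*(b) $\alpha_i'$ lies between $0$ and $\alpha_i$ for every $i$;*

*(c) $\nu(Z)\le40\eta\,\nu(X)$;*

*(d) $\sum_{e\in A}u_e^M\big(x_e^{\kappa+\eta}(\alpha')-x_e^\kappa(\alpha)\big)^+\le83\eta\big(\mathcal E^\kappa(\alpha;A(X))+1/n\big)$.*

Property (b) is the reason that no extra inventory will be needed. A node with a large unused stock never acquires a positive price.

### 3.4 Solving the Model

We generate price vectors level by level. At level 0, give each end of a helicopter link any multiple of $\tau$ within its price bounds. The components of the remaining nodes are the sets of level 1. For each set $X$ of level $t\ge1$, choose an option $(S,g)\in\mathcal L(X,1+(t-1)\eta)$ and assign the prices $g$ to $S$. The components of $X\setminus S$ are sets of level $t+1$.

Sizes halve at each level, so every node has a price after level $J$. The neighbors of each set lie on at most $2H+Jp\le2p/\eta$ disjoint paths chosen on the way to it. Thus each set is a region and its list is defined.

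Let $\mathcal F\subseteq\mathcal B$ be the family of all price vectors obtainable in this way. It does not depend on the plan, the scenario, or the budgets. With $\bar\kappa=1+J\eta$, define

$$\widehat W(\mathbf r)=\frac1{\bar\kappa}\max_{\alpha\in\mathcal F}\ \max_{(\mathbf d,\boldsymbol\rho,\mathbf u)\in\Xi}\Big\{\sum_{i\in N}(d_i-\rho_ir_i)\alpha_i-\sum_{e\in A}u_ex_e^{\bar\kappa}(\alpha)\Big\}\tag{4}$$

and consider the model

$$\min_{\mathbf y,\mathbf r}\ \sum_{i\in N}(F_iy_i+h_ir_i)+\widehat W(\mathbf r)\quad\text{s.t. (1)}.\tag{5}$$

The following theorem is our main result. It is proved in Appendix A.4.

**Theorem 4** *Under the assumptions of Section 2, the following hold for all budgets $\gamma_d,\gamma_\rho,\gamma_u$.*

*(a) Model (5) can be written as a mixed integer linear program whose only integer variables are $\mathbf y$. Its size and construction time are $2^{O(\lambda^{13}/\varepsilon^3)}$.*

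*(b) Every plan satisfies $\widehat W(\mathbf r)\le W_0(\mathbf r)$ and $W_\varepsilon(\mathbf r)\le(1+\varepsilon)\widehat W(\mathbf r)+\varepsilon$.*

*(c) The value of model (5) is at most OPT, and each of its optimal plans satisfies*
$$C_\varepsilon(\mathbf y,\mathbf r)\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon.$$

For fixed $\varepsilon$, polynomially bounded $B$, and polylogarithmic $H$, the size is quasi-polynomial in $n$. If $\mathbf y$ is given, or if all $F_i$ are zero, model (5) is a linear program and is solved in quasi-polynomial time. This includes the deprivation cost problem of Ni et al. (2018, Section 3.4) with the road capacities restored.

In $C_\varepsilon$, a closed road keeps its reserve $\varepsilon u_e^M$. Alternatively, one can apply the theorem to each of the at most $(|A|+1)^{\gamma_u}$ road scenarios separately and take the maximum of the resulting functions. The reserve is then proportional to the realized capacity, and the size stays quasi-polynomial for polylogarithmic $\gamma_u$.

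### 3.5 Guarantees without a Reserve

When a shortage is not far more expensive than a unit of stock, the reserve can be exchanged for a small increase in cost. Let $q_{\max}$ be the largest of the penalties $q_i^\pm$.

**Corollary 5** *Suppose in addition that $R\ge1$ and that, for some integer $K\ge1$, we have $u_e^L\ge u_e^M/K$ for all $e$ and $q_{\max}\le K\min\{h_i,q_i^-\}$ for all $i$. If model (5) is built with $\varepsilon/(5K^2)$ in place of $\varepsilon$, its optimal plans satisfy $C_0(\mathbf y,\mathbf r)\le(1+\varepsilon)\mathrm{OPT}$.*

The proof is in Appendix A.5. The costs in the Yushu case study of Ni et al. (2018) meet the condition on $q_{\max}$ with $K=9$.

When penalties are instead comparable to transportation costs, a simpler construction has polynomial size and permits complete road closures. It is given in Appendix A.6.

**Theorem 6** *Under the assumptions of Section 2, suppose that $H=0$, that $c_e\ge1$ for all $e$, and that $q_{\max}\le K$ for an integer $K\ge1$. For all budgets, one can construct in time $(2K+1)^{O(K/\varepsilon^2)}n^{O(1)}$ a mixed integer linear program whose only integer variables are $\mathbf y$ and whose optimal plans satisfy $C_0(\mathbf y,\mathbf r)\le(1+\varepsilon)\mathrm{OPT}$.*

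## 4 Comparison with Affine Decision Rules

The usual way to obtain a small formulation is to require $\mathbf f$ and $\mathbf z^\pm$ to be affine in the uncertain parameters (Ben-Tal et al., 2004). Such rules are known to fail for some recourse problems that are not of covering type (cf. El Housni and Goyal, 2021). The next example shows that neither planarity nor a capacity reserve prevents this.

Consider an uncapacitated star with an even number $m$ of leaves and unit transportation costs. Each leaf has $d^L=d^M=0$ and $d^U=1$, and the center has no demand. Let $\gamma_d=R=M_i=m-1$, $\rho_i\equiv1$, $F_i=h_i=q_i^+=0$, and $q_i^-=m$.

**Proposition 7** *In this instance $\mathrm{OPT}\le2$, whereas every plan combined with a feasible affine rule has worst-case cost at least $m/4$.*

The proof is in Appendix A.7.

## 5 Conclusions

On planar networks of two-way roads with polynomially bounded integer data, the uncertainty budgets need not determine the size of the robust pre-positioning problem. With a small capacity reserve, a formulation of quasi-polynomial size is nearly exact for any budgets. It covers uncertain demands, inventories, and road capacities together with transportation costs and both penalties.

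The result is a complexity guarantee, and its exponent is far too large for direct computation. When fixed costs are present, it also leaves the location variables to an integer programming solver. Three questions remain for general costs: whether the size can be made polynomial, whether the location decisions admit a comparable scheme, and whether many complete road closures can be handled without a reserve on the closed roads.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Proof:** We use the following result of Demaine et al. (2005, Theorem 3.3; see also Cohen-Addad et al., 2023, Lemma 2.1). If every vertex of a planar graph is within $t\ge1$ edges of a set of $k$ vertices, then the graph has treewidth $O(t\sqrt k)$. We also use the standard fact that a vertex-weighted graph of treewidth $k$ has at most $k+1$ vertices whose removal leaves components of at most half the total weight.

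*Centers.* Let dist be the $\ell$-distance in the connected graph formed by $X$, its neighbors, and $A(X)$. Put $\theta=\eta/p$. For $i\in X$, let $t_i$ be the least radius for which the closed ball around $i$ has weight at least $\theta$. Scan $X$ in nondecreasing order of $t_i$, and make $i$ a center if this ball is disjoint from the balls of all earlier centers. There are at most $1/\theta$ centers, and every $i\in X$ is within $2t_i$ of one.

Let $O$ consist of the centers and the outside neighbors of $X$, and put $\sigma_i=\mathrm{dist}(i,O)$. Since $\sigma_i\le2t_i$,

$$\omega\big(\{j\in X:\mathrm{dist}(i,j)<\sigma_i/2\}\big)<\theta\qquad\forall i\in X.\tag{6}$$

*Separator.* Give each node of $X\setminus O$ a parent on a shortest path to $O$. In the resulting forest on $X\setminus O$, join every non-leaf to a child with the largest subtree. This partitions the forest into heavy paths (Sleator and Tarjan, 1983). On the way from a node to $O$, the subtree size at least doubles at each change of heavy path, so at most $J$ heavy paths are met.

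Take the road graph induced by $X$ and the paths that cover its neighbors. Contract each covering path and each heavy path. The result is planar, and each of its vertices is within $J$ edges of a center or a contracted covering path. There are at most $3p/\eta$ of these, so the treewidth is $O(\lambda\sqrt{p/\eta})$.

Weight each vertex by the number of nodes of $X$ that it represents. It follows that $O(\lambda\sqrt{p/\eta})$ centers and heavy paths form a set $S$ for which every component of $X\setminus S$ has at most $|X|/2$ nodes. We find a smallest such collection by enumeration.

The values $\sigma_i$ are monotone along a heavy path and lie in $[1/(8n^2B),8n^2B^2]$. Cut each selected heavy path into $O(\lambda)$ segments according to the interval $[(5/4)^k,(5/4)^{k+1})$ that contains $\sigma_i$. Each selected center is a segment by itself. The number of segments is $O(\lambda^2\sqrt{p/\eta})$, with a constant independent of $K_0$. It is therefore at most $p$ when $K_0$ is large enough.

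*Width.* For a long segment $\Pi$, let $a_\Pi$ be its node of least $\sigma$. The segment is part of a shortest path to $O$, so $\ell(\Pi)\le\sigma_{a_\Pi}/4$. On $X$ and its neighbors, define

$$w_i=\max_{\Pi\text{ long}}\big(\sigma_{a_\Pi}/2-\mathrm{dist}(a_\Pi,i)\big)^+,$$

where an empty maximum is zero. Set $w_i=0$ elsewhere. This vector vanishes on $O$, and hence outside $X$. It satisfies (a) by the triangle inequality. On $\Pi$ it is at least $\sigma_{a_\Pi}/4$, which gives (b). Its zone is a union of at most $p$ sets of the form (6), which gives (c). □

### A.2 Proof of Proposition 2

**Proof:** Let $I=X\cup A(X)$ and $m=|I|$. Planarity gives $m\le4n$. Start with $a_k=1$ for all $k\in I$, and perform $T=m\lceil\log_2(2m)\rceil$ rounds as follows.

Put $\pi_k=\lceil m\,a_k/a(I)\rceil/(2m)$. Then $\pi(I)\le1$ and $\pi_k\ge\max\{1/(2m),\,a_k/(2a(I))\}$. Apply Proposition 1 with the node weights $\pi_i/\pi(X)$ and the lengths

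$$\ell_e=c_e+E\pi_e/u_e^M,$$

which lie in the required range. Add the resulting pair to the list. It satisfies (a) by parts (a) and (b) of Proposition 1.

Define losses by $L_e=E/(p\,u_e^Mw_\Pi)$ if $e$ is a link of a long segment $\Pi$, and by $L_i=1/\eta$ if node $i$ is in the zone. All other losses are zero. By parts (b) and (c) of Proposition 1, the links and the nodes each contribute at most 1 to $\sum_k\pi_kL_k$. Hence $L_k\le4m$ and $\sum_ka_kL_k\le4a(I)$. End the round by multiplying each $a_k$ by $1+L_k/(4m)$.

Each round multiplies $a(I)$ by at most $1+1/m$. Let $\bar L_k$ be the average of $L_k$ over the rounds. Since $1+t\ge2^t$ on $[0,1]$,

$$2^{T\bar L_k/(4m)}\le m\exp(T/m),$$

which gives $\bar L_k<10$.

Given $x$ and $\omega$ as in (b), put $\xi_e=u_e^Mx_e/E$ and $\xi_i=\omega_i/\omega(X)$, with $\xi_i=0$ if $\omega=0$. Then $\xi(I)\le2$, so some round has $\sum_k\xi_kL_k\le20$. In that round, a long segment $\Pi$ contributes $x(\Pi)/(p\,w_\Pi)$ to this sum, and the zone contributes $\xi(Z)/\eta$. Both inequalities in (b) follow. □

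### A.3 Proof of Proposition 3

**Proof:** For $\delta\ge0$, let $s(t,\delta)=\mathrm{sign}(t)(|t|-\delta)^+$. This function is nondecreasing in $t$ and 1-Lipschitz in each argument.

*The list.* Enumerate the following objects:

1. a positive multiple $E$ of $1/n$ that is at most $6nB^2+1$;
2. a pair $(S,w)$ from Proposition 2 for this $E$;
3. a *sketch* $\hat\alpha$ on the long segments, which takes values in $\tau\mathbb Z\cap[-B,B]$ and is constant on each of at most $1+176p/\eta$ consecutive pieces of every segment;
4. a value in $\tau\mathbb Z\cap[-B,B]$ for each single-node segment.

There are $2^{O(\lambda p^2/\eta)}$ choices. For each choice, let $Z$ be the zone and let $\delta_i=\eta w_i$. Solve the linear program that minimizes $\mathcal E^{\kappa+\eta}(\beta;A(Z))$ over $\beta\in\mathbb R^N$ subject to

$$s(\hat\alpha_i-\delta_i/4,\ \delta_i/2)\le\beta_i\le s(\hat\alpha_i+\delta_i/4,\ \delta_i/2)\tag{7}$$

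for all nodes $i$ of long segments. Fix an optimal solution $\beta$. Let $g$ equal $\beta$ on the long segments and the chosen values on the other segments. Keep $(S,g)$ if it obeys the price bounds.

*Choice of the separator.* Given $\alpha$ and $\nu$, write $x_e=x_e^\kappa(\alpha)$ and $\mathcal E=\mathcal E^\kappa(\alpha;A(X))\le6nB^2$. Choose $E$ with $\mathcal E<E\le\mathcal E+1/n$. For $i\in X$, let $\mu_i=\sum_{e\ni i}u_e^Mx_e$, so that $\mu(X)\le2\mathcal E$. Apply Proposition 2(b) to $x$ and $\omega=\nu/\nu(X)+\mu/\mu(X)$, omitting any term whose denominator is zero. Since $\omega(X)\le2$, the selected pair satisfies (c) and

$$\mathcal E^\kappa(\alpha;A(Z))\le\mu(Z)\le80\eta\,\mathcal E.\tag{8}$$

*Choice of the sketch.* The total variation of $\alpha$ along a long segment $\Pi$ is at most $\kappa c(\Pi)+x(\Pi)\le22p\,w_\Pi$. Walk along $\Pi$, and start a new piece whenever $\alpha$ differs from its first value in the current piece by more than $\eta w_\Pi/8$. This creates at most $1+176p/\eta$ pieces. On each piece, let $\hat\alpha$ be the first value rounded toward zero to a multiple of $\tau$. Since $\tau\le\eta w_\Pi/8$,

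$$|\hat\alpha_i-\alpha_i|\le\delta_i/4.\tag{9}$$

For $t\in[0,1]$, let $\alpha^{[t]}_i=s(\alpha_i,t\delta_i)$. The Lipschitz property of $s$ gives

$$x_e^{\kappa+\eta}(\alpha^{[t]})\le x_e^\kappa(\alpha)+\eta\,x_e^1(w)\qquad\forall e\in A.\tag{10}$$

By (9), the vector $\alpha^{[1/2]}$ satisfies (7). The optimality of $\beta$, together with (8), (10), and Proposition 2(a), therefore yields

$$\mathcal E^{\kappa+\eta}(\beta;A(Z))\le80\eta\,\mathcal E+\eta E.\tag{11}$$

*The replacement.* Define

$$\alpha_i''=\mathrm{median}\big\{\alpha_i,\ \alpha_i^{[1]},\ \beta_i\big\}.$$

This value lies between $0$ and $\alpha_i$, and it equals $\alpha_i$ outside $Z$.

On a long segment, (7) and (9) place $\beta_i$ between $s(\alpha_i-\delta_i/2,\delta_i/2)$ and $s(\alpha_i+\delta_i/2,\delta_i/2)$. If $\alpha_i\ge0$, these two numbers are $\alpha_i^{[1]}$ and $\alpha_i$. If $\alpha_i\le0$, they are $\alpha_i$ and $\alpha_i^{[1]}$. Hence $\alpha_i''=\beta_i$ on every long segment.

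The median of three numbers changes by at most the largest change in any one of them. For $e\in A(Z)$, inequality (10) thus gives

$$x_e^{\kappa+\eta}(\alpha'')\le x_e^\kappa(\alpha)+\eta\,x_e^1(w)+x_e^{\kappa+\eta}(\beta).$$

No excess increases outside $A(Z)$. By (11), the left side of (d), evaluated at $\alpha''$, is at most $80\eta\mathcal E+2\eta E\le82\eta(\mathcal E+1/n)$.

Finally, obtain $\alpha'$ from $\alpha''$ by rounding toward zero to a multiple of $\tau$ at each single-node segment. This changes the excess by at most $2\tau$ on at most $3n$ links, and so adds at most $6nB\tau\le\eta/n$. Thus (b) and (d) hold. By (b), $\alpha'\in\mathcal B$, so its restriction to $S$ is one of the options kept. This proves (a). □

### A.4 Proof of Theorem 4

**Proof:** *Part (a).* A *state* is a region $X$ together with the choices made on the way to it. These choices determine the prices of all its neighbors. We treat $N$ as the initial state, with the level 0 assignments as its options. The total number of states and options is $2^{O(J\lambda p^2/\eta)}=2^{O(\lambda^{13}/\varepsilon^3)}$.

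For a state and an integer triple $\mathbf 0\le\mathbf k\le(\gamma_d,\gamma_\rho,\gamma_u)$, let $V(\mathbf k)$ be the largest sum of the terms in the braces of (4) that belong to $X$ and $A(X)$. The maximum is over all subsequent options and all scenarios with at most $\mathbf k$ deviations on $X$ and $A(X)$.

Once an option $(S,g)$ is fixed, these terms split into disjoint parts: the nodes of $S$, the links of $A(X)$ with no end in $X\setminus S$, and the components of $X\setminus S$ with their incident links. For a single node or link, the best value with a given budget is a maximum of at most nine affine functions of $\mathbf r$. The parts are combined two at a time by

$$V(\mathbf k)=\max_{\mathbf k'+\mathbf k''=\mathbf k}\{V'(\mathbf k')+V''(\mathbf k'')\},$$

and we then maximize over the options.

Introduce a variable for each value in this recursion, and replace each maximum by one inequality per argument (cf. Martin et al., 1990). Sums and maxima are monotone. Hence, for fixed $\mathbf r$, the true values form the componentwise least solution of this linear system. Minimizing the first stage cost plus $1/\bar\kappa$ times the initial variable with full budgets is therefore model (5).

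*Part (b), first inequality.* If $\alpha\in\mathcal F$, then $\alpha/\bar\kappa\in\mathcal B$ and $x_e^1(\alpha/\bar\kappa)=x_e^{\bar\kappa}(\alpha)/\bar\kappa$. By (3), $\widehat W\le W_0$. Applying Proposition 3 to $\alpha=0$ shows that $0\in\mathcal F$, so also $\widehat W\ge0$.

*Part (b), second inequality.* Fix $\mathbf r$ and a scenario in $\Xi$ that attains $W=W_\varepsilon(\mathbf r)$. Let $\hat{\mathbf u}=\mathbf u+\varepsilon\mathbf u^M\le2\mathbf u^M$. Take optimal solutions $(\mathbf f,\mathbf z^\pm)$ of (2) and $\alpha^0$ of (3) for $(\mathbf b,\hat{\mathbf u})$. Write $x_e^0=x_e^1(\alpha^0)$ and $\mathcal E_0=\mathcal E^1(\alpha^0;A)$, so that

$$\mathbf b^T\alpha^0=W+\sum_eu_ex_e^0+\varepsilon\mathcal E_0\le W+2\mathcal E_0.\tag{12}$$

Orient each link so that $f_e\ge0$, and let $\nabla_e\alpha$ be the price at its head minus the price at its tail. Flow conservation gives, for every $\alpha$,

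$$\mathbf b^T\alpha=\sum_ef_e\nabla_e\alpha+\sum_i(z_i^--z_i^+)\alpha_i.\tag{13}$$

By complementary slackness, $\nabla_e\alpha^0=c_e+x_e^0$ if $f_e>0$, $\alpha_i^0=q_i^-$ if $z_i^->0$, and $\alpha_i^0=-q_i^+$ if $z_i^+>0$. Define

$$\nu_i=q_i^+z_i^++q_i^-z_i^-+\sum_{e\ni i}f_e(c_e+x_e^0).$$

By (12) and (13), $\nu(N)\le2\,\mathbf b^T\alpha^0\le2W+4\mathcal E_0$.

We now transform $\alpha^0$ into a member of $\mathcal F$. At level 0, round the prices at the ends of helicopter links toward zero to multiples of $\tau$. At each level $t=1,\dots,J$, apply Proposition 3 in every region of that level, using the current prices, the weights $\nu$, and $\kappa=1+(t-1)\eta$. No link joins two regions of the same level, so these changes do not interact. They also leave all previously assigned prices unchanged. The final vector $\alpha^*$ therefore belongs to $\mathcal F$.

Let $Z^*$ be the union of all sets $Z$ used. Each $\alpha_i^*$ lies between $0$ and $\alpha_i^0$, and $|\alpha_i^*-\alpha_i^0|\le\tau$ outside $Z^*$. Since the regions of one level are disjoint,

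$$\nu(Z^*)\le40\eta J(2W+4\mathcal E_0).\tag{14}$$

Let $\Delta_e$ be the sum over all levels of the positive increases in the excess of $e$, measured as in Proposition 3(d). Then $x_e^{\bar\kappa}(\alpha^*)\le x_e^0+\Delta_e$. Let $Y_t$ be the part of $Y=\sum_eu_e^M\Delta_e$ incurred through level $t$. We have $Y_0\le2\tau Bn^2\le\eta$. Each level has at most $n$ regions, so Proposition 3(d) gives

$$Y_t-Y_{t-1}\le83\eta(\mathcal E_0+Y_{t-1}+1).$$

Consequently,

$$Y\le\big((1+83\eta)^{J+1}-1\big)(\mathcal E_0+1)\le332\eta J(\mathcal E_0+1).\tag{15}$$

Next we bound the loss in each term of (13) when $\alpha^0$ is replaced by $\alpha^*$.

- At a node of $Z^*$, the sign conditions give $(z_i^--z_i^+)\alpha_i^*\ge0$. The loss is at most $q_i^+z_i^++q_i^-z_i^-$.
- On a link of $A(Z^*)$, we have $|\nabla_e\alpha^*|\le2c_e+x_e^0+\Delta_e$. The loss is at most $3f_e(c_e+x_e^0)+2u_e^M\Delta_e$.
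- Every other link loses at most $2\tau f_e$, and every other node at most $\tau(|b_i|+\sum_{e\ni i}f_e)$. Since $f_e\le2B$ and $\sum_i|b_i|\le(n+1)B$, these losses total at most $10n^2B\tau\le\eta$.

Thus $\mathbf b^T\alpha^*\ge\mathbf b^T\alpha^0-3\nu(Z^*)-2Y-\eta$. We combine this with (12), (14), (15), and $\eta J=\varepsilon/2000$ to obtain

$$\begin{aligned}\bar\kappa\,\widehat W(\mathbf r)&\ge\mathbf b^T\alpha^*-\sum_eu_ex_e^0-Y\\&\ge W+\varepsilon\mathcal E_0-3\nu(Z^*)-3Y-\eta\\&\ge(1-240\eta J)W+(\varepsilon-1476\eta J)\mathcal E_0-997\eta J\\&\ge(1-\varepsilon/8)W-\varepsilon/2.\end{aligned}$$

Since $\bar\kappa=1+\varepsilon/2000$ and $\widehat W\ge0$, it follows that $W\le(1+\varepsilon)\widehat W(\mathbf r)+\varepsilon$.

*Part (c)* follows from (b) because the first stage cost is nonnegative. □

### A.5 Proof of Corollary 5

**Proof:** If $q_{\max}=0$, then $W_0=\widehat W=0$ and the claim is immediate. Otherwise every plan has $\mathbf h^T\mathbf r\ge Rq_{\max}/K\ge1/K$. Let $\varepsilon'=\varepsilon/(5K^2)$.

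Fix a plan and a scenario in $\Xi$. Let $(\mathbf f,\mathbf z^\pm)$ be optimal, with cost $Q'$, for the capacities $\mathbf u+\varepsilon'\mathbf u^M\le(1+K\varepsilon')\mathbf u$. Summing the conservation constraints gives $d(N)\le R+z^-(N)$. Hence the solution that ships nothing costs at most

$$q_{\max}(d(N)+R)\le q_{\max}(2R+z^-(N))\le2K(\mathbf h^T\mathbf r+Q').$$

Mix these two solutions, with weight $1/(1+K\varepsilon')$ on the first. The mixture is feasible for $\mathbf u$, so $C_0\le(1+2K^2\varepsilon')C_{\varepsilon'}$. For an optimal plan of model (5), Theorem 4(c) and $\mathrm{OPT}\ge1/K$ give $C_{\varepsilon'}\le(1+2K\varepsilon')\mathrm{OPT}$. The product of the two factors is at most $(1+2\varepsilon/5)^2\le1+\varepsilon$. □

### A.6 Proof of Theorem 6

**Proof:** Let $m=\lceil3/\varepsilon\rceil$ and $T=Km^2$. Compute breadth-first levels in each component of $\mathcal G$. For $j=0,\dots,T-1$, let $N_j$ be the set of nodes whose level is congruent to $j$ modulo $T$. Deleting $N_j$ leaves a graph of treewidth $O(T)$, and a corresponding tree decomposition can be computed in polynomial time (Baker, 1994; Bodlaender, 1998). Let $\mathcal Q_j\le\mathcal Q$ be the value of (3) with the added constraint $\alpha=0$ on $N_j$.

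Let $\alpha$ be optimal in (3). Define $\phi_{ji}=\min\{1,t_{ji}/(Km)\}$, where $t_{ji}$ is the distance from the level of node $i$ to $j+T\mathbb Z$. For every $i$, the average of $\phi_{ji}$ over $j$ is $1-1/m$.

Put $\alpha^j_i=\phi_{ji}\alpha_i$ and $\kappa=1+1/m$. For a link $e=\{i,i'\}$,

$$|\alpha_i^j-\alpha_{i'}^j|\le\phi_{ji}|\alpha_i-\alpha_{i'}|+1/m.$$

Since $c_e\ge1$, this gives $x_e^\kappa(\alpha^j)\le\phi_{ji}x_e^1(\alpha)$. The vector $\alpha^j/\kappa$ is feasible for $\mathcal Q_j$, so averaging over $j$ yields

$$\max_j\mathcal Q_j\ge\frac{1-1/m}{1+1/m}\,\mathcal Q\ge\frac{\mathcal Q}{1+\varepsilon}.$$

Thus $\widetilde W(\mathbf r)=\max_j\max_\Xi\mathcal Q_j$ satisfies $\widetilde W\le W_0\le(1+\varepsilon)\widetilde W$.

With one excess variable for each direction of a link, the linear program for $\mathcal Q_j$ has a totally unimodular matrix and integer right-hand sides. Its prices can therefore be restricted to $\{-K,\dots,K\}$. Dynamic programming over the tree decompositions now computes $\widetilde W$, with states consisting of the prices in a bag and a budget triple. The recursion has $(2K+1)^{O(T)}n^{O(1)}$ steps, and it uses only sums and maxima starting from affine functions of $\mathbf r$. It becomes a linear system as in Appendix A.4. Using $\widetilde W$ in place of $\widehat W$ in model (5) proves the theorem. □

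### A.7 Proof of Proposition 7

**Proof:** Store $(m-1)/m$ units at each leaf. In any scenario of $\Xi$, the total deficit is at most $(m-1)/m$, and some leaf has no demand. That leaf covers the deficit at cost less than 2.

Now fix any plan and a feasible affine rule with worst-case cost $C$. Let $f_j(\mathbf d)$ be the flow into leaf $j$, and let

$$g_j(\mathbf d)=z_j^+(\mathbf d)-z_j^-(\mathbf d)=r_j+f_j(\mathbf d)-d_j.$$

Let $\mathbf d^i$ have unit demand at every leaf except $i$. Its total demand is $R$, so the total unused inventory equals the total shortage, which is at most $C/m$. Hence $\|g(\mathbf d^i)\|_1\le2C/m$.

Split the leaves into halves $T$ and $T'$. Their indicator vectors belong to $D$, and

$$\mathbf 1_T-\mathbf 1_{T'}=\sum_{i\in T'}\mathbf d^i-\sum_{i\in T}\mathbf d^i.$$

The coefficients on each side sum to zero, so the affine map $g$ preserves this identity. Therefore $\|g(\mathbf 1_T)-g(\mathbf 1_{T'})\|_1\le2C$, and

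$$m=\|\mathbf 1_T-\mathbf 1_{T'}\|_1\le\|\mathbf f(\mathbf 1_T)\|_1+\|\mathbf f(\mathbf 1_{T'})\|_1+2C\le4C.\qquad\square$$

## References

[1] Arora, S. (1998). Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems. *Journal of the ACM*, **45(5)**, 753–782.

[2] Atamtürk, A. and Zhang, M. (2007). Two-Stage Robust Network Flow and Design under Demand Uncertainty. *Operations Research*, **55(4)**, 662–673.

[3] Baker, B.S. (1994). Approximation Algorithms for NP-Complete Problems on Planar Graphs. *Journal of the ACM*, **41(1)**, 153–180.

[4] Ben-Tal, A., Goryashko, A., Guslitzer, E., and Nemirovski, A. (2004). Adjustable Robust Solutions of Uncertain Linear Programs. *Mathematical Programming*, **99(2)**, 351–376.

[5] Bodlaender, H.L. (1998). A Partial k-Arboretum of Graphs with Bounded Treewidth. *Theoretical Computer Science*, **209**, 1–45.

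[6] Chechik, S. and Peleg, D. (2010). Robust Fault Tolerant Uncapacitated Facility Location. *Proceedings of STACS*, 191–202.

[7] Cohen-Addad, V., Le, H., Pilipczuk, M., and Pilipczuk, M. (2023). Planar and Minor-Free Metrics Embed into Metrics of Polylogarithmic Treewidth with Expected Multiplicative Distortion Arbitrarily Close to 1. *Proceedings of FOCS*. arXiv:2304.07268.

[8] Demaine, E.D., Fomin, F.V., Hajiaghayi, M., and Thilikos, D.M. (2005). Fixed-Parameter Algorithms for (k,r)-Center in Planar Graphs and Map Graphs. *ACM Transactions on Algorithms*, **1(1)**, 33–47.

[9] El Housni, O. and Goyal, V. (2021). On the Optimality of Affine Policies for Budgeted Uncertainty Sets. *Mathematics of Operations Research*, **46(2)**, 674–711.

[10] El Housni, O., Goyal, V., and Shmoys, D. (2021). On the Power of Static Assignment Policies for Robust Facility Location Problems. *Proceedings of IPCO*. arXiv:2011.04925.

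[11] Fox, K., Klein, P.N., and Mozes, S. (2015). A Polynomial-Time Bicriteria Approximation Scheme for Planar Bisection. *Proceedings of STOC*. arXiv:1504.08008.

[12] Martin, R.K., Rardin, R.L., and Campbell, B.A. (1990). Polyhedral Characterization of Discrete Dynamic Programming. *Operations Research*, **38(1)**, 127–138.

[13] Ni, W., Shu, J., and Song, M. (2018). Location and Emergency Inventory Pre-Positioning for Disaster Response Operations: Min-Max Robust Model and a Case Study of Yushu Earthquake. *Production and Operations Management*, **27(1)**, 160–183.

[14] Phillips, C.A. (1993). The Network Inhibition Problem. *Proceedings of STOC*, 776–785.

[15] Pilipczuk, M., van Leeuwen, E.J., and Wiese, A. (2018). Quasi-Polynomial Time Approximation Schemes for Packing and Covering Problems in Planar Graphs. arXiv:1807.07626.

[16] Räcke, H. (2008). Optimal Hierarchical Decompositions for Congestion Minimization in Networks. *Proceedings of STOC*, 255–264.

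[17] Rawls, C.G. and Turnquist, M.A. (2010). Pre-Positioning of Emergency Supplies for Disaster Response. *Transportation Research Part B: Methodological*, **44(4)**, 521–534.

[18] Sleator, D.D. and Tarjan, R.E. (1983). A Data Structure for Dynamic Trees. *Journal of Computer and System Sciences*, **26(3)**, 362–391.

[19] Zeng, B. and Zhao, L. (2013). Solving Two-Stage Robust Optimization Problems Using a Column-and-Constraint Generation Method. *Operations Research Letters*, **41(5)**, 457–461.

[20] Zenklusen, R. (2010). Network Flow Interdiction on Planar Graphs. *Discrete Applied Mathematics*, **158(13)**, 1441–1455.
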